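# The Price of Multiple Inheritance in Tractable Markov Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Tractable Markov logic (TML) keeps inference polynomial partly by confining each object to one tree of classes. We determine the cost of removing this restriction. Consider $n$ rules about one object, with at most $r$ rules per predicate and an acyclic class hierarchy that has $k$ roots. For fixed $k\ge3$, the object may have on the order of $n^k$ combinations of classes, but we show that its distribution has a sum-product network of size $O((nr)^{k/2})$. We then construct knowledge bases for which this size is necessary, up to a constant factor, for every $3\le r\le n/\log^2 n$. The lower bound is unconditional, and holds for any complete and decomposable network within total variation distance $1/100$. For $k=3$, the exponent is optimal among all algorithms unless Max-3-SAT can be solved exponentially faster than by enumeration. Finally, when $k$ is unbounded and classes may have several parents, neither of the two conditions previously proposed for tractable multiple inheritance suffices on its own.

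## Introduction

Most objects can be classified in several ways at once. An animal has a species, a habitat and a stage of life, and all three bear on whether it flies. A knowledge representation language should let each classification contribute its own defaults and exceptions. Unfortunately, classifications that affect the same predicate can no longer be summed over independently.

TML (Domingos and Webb 2012) avoids this problem by giving each object a single class tree. Its authors suggest, without proof, that multiple inheritance remains tractable if each predicate depends on one path of the hierarchy, or if the hierarchy has low treewidth. Later work adds existence uncertainty (Webb and Domingos 2013) and derives inference from a general sum-product theorem (Friesen and Domingos 2016). Inference over hierarchies with exclusion has also been studied for classification (Deng et al. 2014). However, we know of no tight bounds on the cost of inheriting weights from several directions.

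In this paper we give such bounds. With $n$ rules and $k$ root classes, the obvious algorithm enumerates up to order $n^k$ combinations of classes. We show that the true cost is governed by the number $r$ of rules that may mention the same predicate. When each predicate has a bounded number of exceptions, the exponent is halved. As $r$ grows to $n$, the exponent climbs back to $k$. Table 1 summarizes the results.

| Relation rules | Upper bound | Lower bound |
|---|---|---|
| Each predicate on one path | $O(n\log n)$ | $\Omega(n)$ (trivial) |
| At most $r$ per predicate, $3\le r\le n/\log^2 n$ | $O((nr)^{k/2})$ | $\Omega((nr)^{k/2})$ |
| Unrestricted | $O(n^k)$ | $\Omega((n/\log n)^k)$ |

Table 1: Worst-case size of a sum-product network for one object, with $n$ rules and a fixed number $k\ge3$ of roots.

The starting point is that a rule applies to a box in a $k$-dimensional grid. Inference therefore resembles Klee's problem of measuring a union of boxes, which takes time $O(n^{k/2})$ (Overmars and Yap 1991; Chan 2013). That exponent is known to be optimal for combinatorial algorithms under a hypothesis about cliques (Chan 2010), and for $k=3$ under one about hypercliques (Künnemann 2022). It also appears in lower bounds for geometric resolution (Abo Khamis et al. 2015).

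These results correspond to bounded $r$. In general, an unobserved predicate combines its rules nonlinearly, and expanding it into boxes gives only $(nr^{k-1})^{k/2}$. We adapt Chan's recursion to avoid the expansion, and prove a matching bound with an approximate version of the method of Schnorr (1976) and Gashkov and Sergeev (2012).

After some background, we define the extended language, show how to compile it, and prove the lower bounds. We close with extensions and open cases.

## Background

We need the part of TML that describes one object $\mathtt X$. A world assigns truth values to *class atoms* $\mathtt{Is(X,C)}$ and *domain atoms* $\mathtt{R(X)}$. Its weight is a product of potentials determined by the knowledge base (KB):

- A *subclass rule* $\mathtt{Is(C,D)}:w$ makes $\mathtt C$ a child of $\mathtt D$. Membership in $\mathtt C$ implies membership in $\mathtt D$, and children of the same class exclude each other. The rule contributes $e^{-w}$ if $\mathtt X$ is in $\mathtt D$ but not in $\mathtt C$.
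- A *relation rule* $\mathtt{R(C)}:w$ or $\neg\mathtt{R(C)}:w$ contributes $e^{-w}$ if $\mathtt X$ is in $\mathtt C$ and the literal is false. A hard rule contributes 0 instead.
- A *fact* fixes the value of an atom.

The partition function $Z$ is the total weight of all worlds. We assume that it is positive.

A *sum-product network (SPN)* is a rooted acyclic circuit of products and nonnegatively weighted sums, whose leaves are indicators of literals or nonnegative constants (Poon and Domingos 2011). The *scope* of a node is the set of atoms below it. All our SPNs are *complete* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes). The *size* of an SPN is its number of edges. Any marginal can be computed in one pass, and summing out atoms does not increase the size.

The *total variation distance* between two distributions is the largest difference between the probabilities they give to an event. We write $\log$ for base 2.

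## Multiple Inheritance

We keep the semantics above and let the hierarchy be any directed acyclic graph. A class may have several parents, and $\mathtt X$ may belong to several roots. Since siblings still exclude each other, overlapping classifications must descend from different roots. Theorem 1 also allows a relation rule to be conditioned on a conjunction of up to $k$ classes. All other results use one class per rule.

Throughout, $k$ is the number of roots, $n$ bounds the number of rules and facts, and $r\ge1$ bounds the number of these that mention any one domain predicate. There are at most $n+k$ classes.

A *type* is a set of classes that contains the parents of its members and at most one child of each class. Types are the states of the class atoms that the hierarchy permits. A class is *empty* if no type contains it. Let $H_i$ consist of the nonempty classes at or below the $i$th root.

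Each $H_i$ is a tree. Two distinct paths from the root to a class would diverge into two siblings, making that class empty. Let $V_i$ be the list consisting of a symbol $\bot$ followed by $H_i$ in preorder. We call $V_i$ the $i$th *axis* of the grid $V_1\times\dots\times V_k$.

A *cut* is a gap between consecutive entries of an axis. A function on the grid *has* a given set of cuts if it is constant on each box that they delimit.

**Lemma 1** *The weight of each world $\mathbf x$ can be written as*

$$\sum_{c\in V_1\times\dots\times V_k}\ \prod_{i=1}^k\pi_i(c_i)\prod_A f_A(c,x_A),\tag{1}$$

*where $A$ ranges over all atoms and all factors are nonnegative. The factor of a class atom has at most 2 cuts per axis. The factor of a domain atom with $r_A$ rules and facts has at most $2r_A$ cuts per axis.*

*Proof.* A type meets $H_i$ in a path from the root. Let $c_i$ be the last class of this path, or $\bot$ if the path is empty. The tuple $c$ is *coherent*: each nonempty class lies on the paths of all the trees containing it, or on none.

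Conversely, the union of the paths of a coherent tuple is a type. A parent of one of its members lies in some $H_i$, together with that member, and so is on the $i$th path. Two children of the same class would both be on one path, which is impossible. The union meets each $H_i$ in exactly the $i$th path. Thus types correspond one-to-one to coherent tuples.

A class $\mathtt C\in H_i$ is on the $i$th path iff $c_i$ is in the subtree of $\mathtt C$, which is an interval of $V_i$. For $A=\mathtt{Is(X,C)}$, let $f_A(c,1)$ indicate that this holds in every tree containing $\mathtt C$, and let $f_A(c,0)$ indicate that it holds in none. The atom of an empty class is simply forced to be false. These factors eliminate incoherent tuples and force the class atoms to agree with $c$.

Each subclass rule and class fact can be evaluated on one axis, and is absorbed into the corresponding $\pi_i$. The condition of a relation rule is a box, obtained by testing each of its classes on one axis that contains it. (A rule on an empty class never applies.) A domain fact is a hard rule whose box is the whole grid. Let $f_A$ be the product of the potentials of the rules for $A$. Each box contributes at most two cuts per axis. □

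## Tractability

We now compile Equation 1 into an SPN. The basic step handles atoms that depend on only one axis. It is a standard segment-tree construction; Shih et al. (2019) use related range-sum methods to smooth circuits.

**Lemma 2** *Suppose an interval of an axis is divided into $t$ segments, and each of $l$ atoms has a factor that depends only on the segment. Suppose these factors change value $m$ times in total. Then $O((t+l+m)\log 2t)$ edges suffice to build, for every segment, an SPN for the product of the $l$ factors.*

*Proof.* The factors have $l+m$ constant pieces, each a weighted sum of two indicators. Build a balanced binary tree over the segments. Attach each piece to the $O(\log 2t)$ tree nodes that partition its range. Going down the tree, multiply the product at each node's parent by the pieces attached to the node. Every path from the root to a leaf meets exactly one piece of each atom, so the products are decomposable and correct. □

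**Theorem 1** *For fixed $k\ge3$, the distribution of a one-object KB over all its atoms is representable by an SPN of size $O((nr)^{k/2})$. For $k=2$, size $O(nr\log^2n)$ suffices. In both cases, the number of operations needed to build the SPN is within a polylogarithmic factor of the bound.*

*Proof.* A *cell* is a product of $k$ intervals, one per axis. A cut is *inside* a cell if it separates two of the cell's points. A *crossing* of a cell consists of an atom and two of its cuts that are inside the cell and on different axes. An atom is *active* in a cell if it has a crossing there.

Let $m(B)$ be the number of crossings of cell $B$. Every cut of an active atom inside $B$ takes part in a crossing, so there are at most $2m(B)$ such cuts. By Lemma 1, the whole grid has $O(n+\sum_A r_A^2)=O(nr)$ crossings.

We partition the grid recursively into cells, as follows.

1. *Invariant.* In each cell $B$, every inactive atom is assigned to an axis $i$ such that, within $B$, its factor depends only on $c_i$. The cuts of the active atoms divide each side of $B$ into segments. For each segment $\sigma$ on axis $i$, we have a node
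$$U_{i,\sigma}=\sum_{c_i\in\sigma}\pi_i(c_i)\prod_{A\text{ assigned to }i}f_A(c_i,x_A).$$
Its scope is the set of atoms assigned to $i$. For the whole grid, Lemma 2 builds these nodes with $O(n\log n)$ edges, starting from segments of length one.

2. *Restriction.* Let $B'$ be one of the two cells obtained by splitting $B$ at a cut of an active atom. An atom that is active in $B$ but not in $B'$ has cuts inside $B'$ on at most one axis. Assign it to that axis, or to any axis if there is none. Its factor in $B'$ is constant on each old segment. Use Lemma 2 to form the product of the newly assigned factors on each old segment, and multiply it by $U_{i,\sigma}$. Then add up consecutive old segments to form the new ones. This restores the invariant with $O(m(B)\log 2m(B))$ edges. The products are decomposable because the new atoms were previously unassigned.

3. *Termination.* If $m(B)=0$, each axis has one segment, and the product of the $k$ nodes is the contribution of $B$ to Equation 1. Its scope contains all atoms. The root of the SPN is the sum of these products over the final cells.

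It remains to choose the splits, for which we use Chan's (2013) weighting. Label the axes $1,\dots,k$. Give a crossing on the axes labeled $i$ and $j$ the weight $2^{(i+j)/k}$, and let $\Phi(B)$ be the total weight. Then $m(B)\le\Phi(B)\le4m(B)$.

If some crossings involve the axis labeled 1, split that axis at their weighted median. Each side retains at most half of their weight. Whether or not a split was made, change label 1 to $k$ and decrease the other labels by one.

The relabeling multiplies the weight of a crossing that avoids the old axis 1 by $2^{-2/k}$. It multiplies the weight of the others by $2^{1-2/k}$, but their total has been halved. Thus each step reduces $\Phi$ by a factor of at least $2^{2/k}$.

Let $\Phi_0$ be the initial weight, which we may assume is positive, and let $L=(k/2)\log\Phi_0$. After $\ell$ steps there are at most $2^\ell$ cells, each of weight at most $2^{2(L-\ell)/k}$. No crossings remain once $\ell>L$. The number of edges added is therefore of order

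$$\sum_{0\le\ell\le L}2^\ell\,2^{2(L-\ell)/k}(L-\ell+1)=2^L\sum_{0\le\ell\le L}(L-\ell+1)\,2^{-(1-2/k)(L-\ell)}.$$

The last sum is $O(1)$ for $k\ge3$ and $O((L+1)^2)$ for $k=2$. Since $2^L=\Phi_0^{k/2}$, the size bounds follow.

Building the SPN also requires sorting cuts and evaluating each piece of a factor at one point. The latter amounts to adding the weights, and counting the hard rules, of the boxes that contain the point. Range trees do this in polylogarithmic time (Bentley 1980). □

An SPN has no cancellation. With weights of polylogarithmic bit length, floating-point evaluation therefore gives $\ln Z$ to within any constant, with a further polylogarithmic overhead.

Confining each predicate to one path gives a much better bound, although it does not remove the exponential dependence on $k$.

**Proposition 1** *Suppose that the classes in the rules for each predicate lie on one directed path of the hierarchy. Then a one-object KB has an SPN of size $O(kn\log n+3^k)$. If $k$ is unbounded, computing $Z$ is #P-hard, even with no relation rules.*

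*Proof.* Assign each domain atom to a root above its path, and each class atom to a root above its class. On coherent tuples, an atom assigned to root $i$ can be evaluated from $c_i$ alone. Lemma 2 builds all the products $U_i(c_i)$ of $\pi_i(c_i)$ with the factors assigned to $i$, using $O(kn\log n)$ edges.

A tuple is coherent iff $c_i=\mathtt C$ implies $c_j=\mathtt C$ for every root $j$ above $\mathtt C$. Indeed, the last class of a path has no child in the type, so it is last on every path that contains it. Conversely, under this condition every ancestor of $\mathtt C$ lies on the path of each root above that ancestor.

For a nonempty set $J$ of roots, let $G_J$ be the sum of $\prod_{i\in J}U_i(\mathtt C)$ over the nonempty classes $\mathtt C$ whose set of roots is exactly $J$. If $J=\{i\}$, add $U_i(\bot)$. Equation 1 is the sum, over all partitions of the roots, of the product of the $G_J$. It is computed by the recurrence

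$$F_\emptyset=1,\qquad F_I=\sum_{J\subseteq I,\ \min I\in J}G_J\,F_{I\setminus J}.$$

These nodes add $O(kn+3^k)$ edges.

For hardness, take a graph and create a root for each vertex, with a fact placing $\mathtt X$ in it. For each edge, create a class whose parents are its two endpoints, using weight 0. Then $Z$ is the number of matchings, which is #P-hard to compute (Valiant 1979). □

## Lower Bounds

We now show that Theorem 1 is tight. Call a set $S$ of states *rectangle-free* if, however the atoms are divided into two groups, $S$ never contains four states $uv,uv',u'v,u'v'$ with $u\ne u'$ and $v\ne v'$. Exact monotone circuits for such sets have size $\Omega(|S|)$ (Schnorr 1976; Gashkov and Sergeev 2012). Rectangle arguments have also been used against approximate SPNs (Martens and Medabalimi 2014). We need a version that tolerates error and loses only a constant factor.

**Lemma 3** *Let $S$ be rectangle-free, with $|S|\ge5$. An SPN within total variation distance $0.011$ of the uniform distribution on $S$ has size at least $|S|/300$.*

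*Proof.* Call a distribution *flat* if every state has probability below $1/4$, and *peaked* otherwise.

Suppose $\mu$ and $\nu$ are flat distributions on complementary groups of atoms, and let $p$ be the probability of $S$ under their product. Draw $u,u'$ from $\mu$ and $v,v'$ from $\nu$, all independently. By two applications of Cauchy–Schwarz, all four combinations lie in $S$ with probability at least $p^4$. This event requires $u=u'$ or $v=v'$, so $p^4\le1/2$. Hence

$$p<6/7.\tag{2}$$

Let the SPN have size $s$ and distribution $Q$. Remove nodes of mass zero, normalize the others, and make all products binary. Each node now represents a distribution on its scope, and there are at most $s$ products and sum edges together. The leaves are peaked. The root is flat, since $1/5+0.011<1/4$.

We sample from $Q$ by walking down through flat nodes. The walk carries a *context*, which assigns values to the atoms outside the current scope. Some nodes, chosen below, are *traps*.

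- At a trap, sample from the node and stop.
- At any other sum, choose a child according to the weights. Move to it if it is flat. Otherwise sample from it and stop.
- At any other product with a flat child, fix one such child. Sample from its sibling, add the result to the context, and move to the flat child.
- At any other product, sample from both children and stop.

Whichever nodes are traps, the output has distribution $Q$. Given that the walk reaches a node, the remaining atoms are drawn from that node's distribution, independently of the context.

Choose the traps in topological order, parents first. A node is a trap iff the distribution of the context, given that the walk reaches the node, is flat. This depends only on choices already made.

By Equation 2, a walk that stops at a trap outputs a state outside $S$ with probability at least $1/7$. Since $Q$ gives these states probability at most $0.011$, the walk stops at a trap with probability at most $0.077$.

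There are at most $s$ other ways to stop, one for each sum edge or product. Given any one of them, the output is a product of at most three peaked distributions, namely the context and one or two children. Some particular state then has conditional probability at least $1/64$. Collecting these states gives a set of at most $s$ states with probability at least $0.923/64$ under $Q$. Therefore

$$s/|S|\ge0.923/64-0.011>1/300.\qquad\square$$

Our constructions use $k$ disjoint trees, subclass weights 0, and facts placing $\mathtt X$ in every root. We give $\mathtt R$ a *bonus* $w$ in class $\mathtt C$ by the rule $\neg\mathtt{R(C)}:-w$. This multiplies the weight of a world by $e^w$ if $\mathtt X$ is in $\mathtt C$ and $\mathtt R$ is true. A bonus in a root is a constant.

Let $W_{\mathtt R}(c)$ be the total bonus of $\mathtt R$ when the most specific classes are $c$. Then

$$Z=\sum_c\prod_{\mathtt R}\left(1+e^{W_{\mathtt R}(c)}\right),\tag{3}$$

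and given $c$ the domain atoms are independent, with log-odds $W_{\mathtt R}(c)$.

**Theorem 2** *Fix $k\ge2$. For all sufficiently large $n$ and all $3\le r\le n/\log^2n$, there is a one-object KB with $k$ roots, at most $n$ rules and facts, and at most $r$ per predicate, with the following property. Every SPN within total variation distance $1/100$ of its distribution over domain atoms has size $\Omega((nr)^{k/2})$. The hierarchy is a forest of depth $O(\log r)$, and all weights have magnitude $O(\log n)$.*

*Proof.* The idea is to distinguish about $\sqrt{nr}$ classes per tree with only about $\sqrt{n/r}$ tests, each using $O(r)$ rules. We can then afford a predicate for every pair of tests.

*The trees.* Let $h\ge d\ge1$ be integers. Each root has $h$ children, indexed by residues $u$ modulo $h$. Each child is the top of a complete binary tree of height $d$. A tree thus has $N=1+h(2^{d+1}-1)\ge h2^d$ classes.

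Color child $u$ with $(0,u)$. Color a class $j$ levels below it with $(1,u+j)$ if it is a left child, and with $(2,u+j)$ if it is a right child. There are $3h$ colors, with three properties:

1. No color repeats on a path, because $d\le h$.
2. The set of colors on the path to a class determines the class. It reveals $u$, and then each turn.
3. Each color is used at most $2^d-1$ times. For a color of the form $(1,\cdot)$ or $(2,\cdot)$, each level $j$ determines $u$ and contributes $2^{j-1}$ classes.

A *test* says that a given color occurs on the object's path in a given tree, or that it does not. For any two classes of a tree, Property 2 gives a test that holds at the first and fails at the second.

*The predicates.* Let $M=\ln(1000n)$. For every pair of tests $\varphi,\psi$ on different trees, viewed as 0/1 values, create a predicate $\mathtt R_{\varphi\psi}$ with total bonus

$$M(2\varphi+2\psi-3).$$

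By Properties 1 and 3, this takes one constant rule and at most $2(2^d-1)$ others.

For every non-root class, create a *name* predicate with total bonus $M$ inside the class and $-M$ outside it. Also create a twin with the opposite bonuses. Each takes two rules.

No predicate has more than $2^{d+1}-1$ rules. The number of rules and facts is at most

$$\binom k2(6h)^2\,2^{d+1}+5kh\,2^{d+1}+k\le42k^2h^22^d.\tag{4}$$

We will choose $h$ and $d$ so that this is at most $n$.

*The distribution.* For every $c$, the four predicates formed from a pair of colors have bonuses $M,-M,-M,-3M$ in some order. A name and its twin have bonuses $M$ and $-M$. All terms of Equation 3 are therefore equal, and $c$ is uniform.

Let $z(c)$ be the state in which exactly the predicates with positive bonus are true. Given $c$, each atom differs from $z(c)$ with probability at most $e^{-M}$. The distribution over domain atoms is thus within $1/1000$ of the uniform distribution on $S=\{z(c)\}$. The names determine $c$, so $|S|=N^k$.

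*The set $S$ is rectangle-free.* Suppose that

$$z(c)=uv,\quad z(c')=u'v',\quad z(b)=uv',\quad z(b')=u'v,$$

with $u\ne u'$ and $v\ne v'$. Then $z(c)+z(c')=z(b)+z(b')$ as integer vectors.

The indicator that $\mathtt C$ is the most specific class in its tree equals membership in $\mathtt C$ minus the memberships in its children. It is therefore an affine function of the names. It follows that $b_i\in\{c_i,c'_i\}$ for every $i$.

Since $b\ne c$, there is an $i$ with $b_i\ne c_i$, and so $b_i=c'_i$. Since $b\ne c'$, there is a $j$ with $b_j\ne c'_j$, and necessarily $j\ne i$. Choose a test $\varphi$ that holds at $b_i$ but not at $c_i$, and a test $\psi$ that holds at $b_j$ but not at $c'_j$. Then $\mathtt R_{\varphi\psi}$ is true in $z(b)$ and false in both $z(c)$ and $z(c')$. This is impossible, because every value in $z(b)$ is copied from one of those two states.

By Lemma 3, any SPN as in the statement has size at least $N^k/300$.

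*The parameters.* Let $d$ be the largest integer such that

$$2^{d+1}-1\le r\quad\text{and}\quad42k^2\lceil\log n\rceil^2\,2^d\le n.$$

For large $n$ we have $d\ge1$. Since $r\le n/\log^2n$, we also have $2^d=\Omega(r)$. Let $h=\lfloor\sqrt{n/(42k^22^d)}\rfloor$. Then $h\ge\lceil\log n\rceil\ge d$, the bound in Equation 4 is at most $n$, and $N\ge h2^d=\Omega(\sqrt{nr})$. □

Taking $r=\lfloor n/\log^2n\rfloor$ gives the lower bound in the last row of Table 1.

The one-path condition of Proposition 1 cannot be relaxed even to two paths. Replace each tree above by a chain of its classes in preorder. Each subtree becomes a class of the chain or a difference of two, so the number of rules at most doubles. Every predicate now depends on at most two paths, and the distribution over domain atoms is unchanged.

The same construction shows that low treewidth of the hierarchy is not enough.

**Corollary 1** *There are one-object KBs with $n$ rules and facts, at most three per predicate, and a hierarchy of treewidth 1 with $O(\sqrt n)$ roots, such that every SPN within total variation distance $1/100$ has size $2^{\Omega(\sqrt n)}$.*

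*Proof.* Take $h=d=1$, $n=84k^2$, and let $k$ grow. The hierarchy is a forest, and the lower bound is $4^k/300$. □

Theorem 2 does not constrain algorithms that subtract, such as those based on fast matrix multiplication. For three roots, we can give conditional evidence that these do not improve the worst-case exponent either. Max-3-SAT on $v$ variables is conjectured to have no $O(2^{(1-\delta)v})$ algorithm for any $\delta>0$ (see Lincoln, Vassilevska Williams, and Williams 2018). The proof below takes its arrangement of copied variables from Künnemann (2022), as presented by Gorbachev and Künnemann (2023), and extends it to growing $r$.

**Theorem 3** *Fix $0\le\gamma\le1$ and $\epsilon>0$. Consider one-object KBs with three roots, $n$ rules and facts, at most $4n^\gamma$ per predicate, and integer weights of magnitude $O(\log^4n)$. If $\ln Z$ can be computed to within 1 for these KBs in time $O(n^{3(1+\gamma)/2-\epsilon})$, then Max-3-SAT can be solved in time $O(2^{(1-\delta)v})$ for some $\delta>0$.*

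*Proof.* Let the formula have $q=O(v^3)$ distinct clauses, and pad it so that $v=3s$ is large. Set

$$t=\lfloor2\gamma s/(1+\gamma)\rfloor,\qquad g=s-t,\qquad\ell=t+2g.$$

Use three complete binary trees of depth $\ell$, indexed modulo 3. A leaf is a string of $\ell$ bits, and an internal class is a prefix.

Divide the variables into three groups of $s$. The first $s$ bits of tree $i$ hold group $i$. The first $t$ variables of a group have *level* 0, and the variable in position $t+p$ has level $p$. For $1\le p\le g$, position $t+2g+1-p$ of tree $i-1$ holds a copy of the level-$p$ variable of group $i$.

Call a conjunction of bit values *cheap* if it reads only the first $t+a_i$ bits of tree $i$, where $0\le a_i\le2g$ and $a_1+a_2+a_3\le2g+1$. We can reward a cheap conjunction by any amount $w>0$, as follows.

For each choice of the first $a_i$ bits of each tree, create a predicate with total bonus

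$$w(2\varphi_1+2\varphi_2+2\varphi_3-5).$$

Here $\varphi_i$ says that $\mathtt X$ belongs to a class of depth $t+a_i$ in tree $i$ that agrees with both the choice and the conjunction. There are at most $2^t$ such classes. We obtain at most $2^{2g+1}$ predicates, each with at most $3\cdot2^t+1$ rules. At a triple of leaves, one of them has bonus $w$ if the conjunction holds, and all others have bonus at most $-w$.

Agreement between a variable and its copy is a disjoint union of two cheap conjunctions, since $p+(2g+1-p)=2g+1$.

Each clause is a disjoint union of at most seven conjunctions, one for each satisfying assignment of its variables. If the clause meets at most two groups, or has only level-0 variables, these conjunctions are cheap. Otherwise it has one variable per group. Let the largest level be $p\ge1$, attained in group $i$. Read that variable from its copy in tree $i-1$, taking $a_{i-1}=2g+1-p$. This prefix also covers all of group $i-1$. Taking $a_i=0$ and $a_{i+1}=p$ makes the conjunctions cheap.

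Let $M=10v$. Reward each clause by $M$, and each of the $3g$ agreements by $(q+1)M$. Define the score of $c$ as $\sum_{\mathtt R}\max(W_{\mathtt R}(c),0)$. Extending a prefix cannot lower the score, so the maximum is attained at leaves. One failed agreement costs more than all the clauses can gain. The maximum score is therefore

$$M\big(3g(q+1)+\mathrm{OPT}\big),$$

where OPT is the largest number of simultaneously satisfiable clauses.

Every total bonus has magnitude at least $M$. By Equation 3, $\ln Z$ is at least the maximum score and exceeds it by at most $3(\ell+1)\ln2+ne^{-M}$. This is less than $M/2-1$ for large $v$, so $\ln Z$ to within 1 determines OPT.

Finally, $2^\ell\le n=O(v^32^\ell)$, where $2s/(1+\gamma)\le\ell\le2s/(1+\gamma)+1$ and $t\le\gamma\ell$. Each predicate thus has at most $4n^\gamma$ rules, and the weights are $O(v^4)=O(\log^4n)$. Building the KB and running the assumed algorithm take time $(2^{2v/3}+2^{(1-\epsilon/3)v})\,\mathrm{poly}(v)$. □

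## Extensions and Discussion

Domingos and Webb (2012) also mention inheritance for predicates of higher arity, with weights attached to tuples of classes. Theorem 1 covers this case. For $k$ subparts, take a separate copy of the class tree for each, and treat a rule on a tuple of classes as a conjunction. Here $n$ counts the resulting ground rules.

The upper bound also extends to part hierarchies, provided that distinct objects have disjoint atoms and each subpart is introduced by a single class. Compile each subpart twice, with and without the memberships that its introduction imposes. In its parent, the subpart then behaves like an atom with one rule, whose two factors are these SPNs. The sizes add over the objects.

Our results qualify the two original suggestions for multiple inheritance. The one-path condition suffices when no class has two parents, since the trees are then independent. By Proposition 1 it also suffices when there are $O(\log n)$ roots, but not in general unless #P-hard problems are tractable. Low treewidth of the hierarchy fails because shared predicates couple classes that the hierarchy leaves unconnected. Neither counterexample applies when both conditions are imposed together.

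Some gaps remain. Our bounds differ by polylogarithmic factors for $k=2$, and for $r>n/\log^2n$. For $k\ge4$, we have no matching lower bound against general algorithms; Gorbachev and Künnemann (2023) discuss the corresponding difficulty for Klee's problem.

## Conclusion

With a fixed number of roots, TML can support multiple inheritance at polynomial cost. For one object with $k\ge3$ roots, the worst-case SPN size is $\Theta((nr)^{k/2})$ throughout $3\le r\le n/\log^2n$, and allowing total variation error $1/100$ does not reduce it. The cost therefore depends on how exceptions are spread across predicates, as well as on the size of the KB. A natural next step is to determine the exponent when only specified pairs of hierarchies may share predicates.
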